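# k-Splittable Delay Constrained Routing: The Value of One More Path

Claude

*Autonomous unpublished manuscript*

How much delay can be saved by authorizing more paths? We study this question for one commodity in an arbitrary digraph with Kleinrock delays. When the number of authorized paths grows from $k$ to $\ell$, the reciprocal of the optimal delay, suitably normalized, increases in the worst case by $\Theta\big(1/(k\log^2\frac{2\ell}{\ell-k})\big)$. This holds both for the maximal end-to-end delay and for the average delay. For a single added path, the upper and lower bounds are asymptotically within a factor $1.55$. If $\ell$ is the least number of paths able to carry the demand, every routing on $\ell$ paths holds at least $\ell\ln^2\ell$ packets on average. A finer result is obtained for the average delay. With at most $X$ packets per path, for large $X$ and for $\ell$ large enough in terms of $X$, the last path saves at most $\exp(O(\sqrt X))$ packets, and this order of the exponent is attained.

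**Keywords:** k-splittable flow; end-to-end delay; average delay; iterated rounding; Lewis weights

## 1. INTRODUCTION

The operator of an MPLS network wants short delays and few label-switched paths. Truffot, Duhamel, and Mahey [11] combine the two requirements in two models, both with Kleinrock's delay function and at most $k$ paths. The first one, ($k$-DCRP), minimizes the largest end-to-end delay. The second one, ($k$-MADP), minimizes the average delay. In their experiments the limit is raised one path at a time, and the solution time grows quickly. It is thus natural to ask how much the next path can be worth, the network and the demand being fixed.

Two easy arguments give very different answers. Let $d$ be the demand and $\lambda$ the packet size, and measure the end-to-end delay $\theta$ by $\lambda/\theta$, the spare capacity of a single link having that delay. Moving the smallest of $\ell$ path flows onto another path shows that the $\ell$-th path is worth at most $d/\ell$. On identical parallel links it is worth only $d/(\ell(\ell-1))$. We show that the worst case is neither of these: it is of order $d/(\ell\ln^2\ell)$.

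The $k$-splittable flows were introduced by Baier et al. [1]. Ben-Ameur and Ouorou [6] proved that delay constrained routing is NP-hard, and Ben-Ameur et al. [5] recently gave stronger hardness results, convex relaxations and an approximation algorithm. Limits on the number of paths have been studied for congestion by Banner and Orda [2] and by Duhamel and Mahey [7], while Beker et al. [4] minimize that number. The closest question is that of Wang et al. [12], who bound the utility lost by single-path routing. To our knowledge, no tight comparison between the optimal delays for two path limits was known.

Our main contribution is such a comparison, for all pairs of limits and for both models. The bounds do not depend on the size of the graph or on the capacities. Three known ideas are used. Iterated rounding, due to Beck and Fiala [3] and used for routing by Karp et al. [8], gives the bound $d/k$, and we claim no new technique for that part. The logarithmic improvement relies on a lemma of Lewis [9] and on a summation of rank bounds over all scales. A summation of this kind appears in Pudlák's lower bounds for depth-two circuits [10].

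Section 2 defines the quantities of interest and states the results. Section 3 shows how to remove paths from a routing. Section 4 presents the worst-case instances. The longer proofs are in the appendices.

## 2. MATHEMATICAL FORMULATION

Let $G=(N,A)$ be a digraph, possibly with parallel arcs, with capacities $u_a>0$. A demand $d>0$ must be sent from $s$ to $t$. A *routing* $x$ puts flows $x_1,\dots,x_\ell>0$, of sum $d$, on elementary $(s,t)$-paths $p_1,\dots,p_\ell$. The load $x(a)=\sum_{h:\,a\in p_h}x_h$ of each arc must leave a spare capacity $r_a=u_a-x(a)>0$. A path may be listed several times, so a routing on at most $\ell$ paths can always be written with exactly $\ell$ positive flows.

The objectives of ($k$-DCRP) and ($k$-MADP) are

$$\theta(x)=\max_h\sum_{a\in p_h}\frac{\lambda}{r_a},\qquad \psi(x)=\sum_{a\in A}\frac{x(a)}{r_a}.$$

The value $\psi(x)$ is the mean number of packets in the network. The average delay is $\lambda\psi(x)/d$, hence

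$$\lambda\psi(x)\le d\,\theta(x).\tag{1}$$

Let $\theta_k$ and $\psi_k$ be the infima of these objectives over the routings on at most $k$ paths. They are $+\infty$ if there is no such routing, and we set $1/\infty=0$. For $1\le k<\ell\le\infty$, define

$$\Gamma_\theta(k,\ell)=\sup\ \frac{\lambda}{d}\Big(\frac1{\theta_\ell}-\frac1{\theta_k}\Big),\qquad \Gamma_\psi(k,\ell)=\sup\Big(\frac1{\psi_\ell}-\frac1{\psi_k}\Big),$$

where the suprema range over all instances. The two quantities measure the reciprocals of the maximal and of the average delay in the same unit.

**Theorem 1.** *Let $\Gamma$ be either $\Gamma_\theta$ or $\Gamma_\psi$, and let $1\le k<\ell<\infty$.*

*(a) $\ 1/k-1/\ell\le\Gamma(k,\ell)\le 1/k$, and $\Gamma(k,\infty)=1/k$.*

*(b) If $\ell\ge3$, then*
$$\frac1{4\ell\lceil\log_5\ell\rceil^2}\le\Gamma(\ell-1,\ell)\le\frac1{\ell\ln^2(\ell/2)}.$$

*(c) With $L=\log_2\frac{2\ell}{\ell-k}$,*
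$$\frac1{20\,kL^2}\le\Gamma(k,\ell)\le\frac{4\cdot10^4}{kL^2}.$$

The ratio of the two bounds in (b) tends to $4/\ln^25=1.544\ldots$ The constants in (c) have not been optimized. The same arguments show that minimizing the number of paths always leads to long queues.

**Corollary 1.** *Let $\ell$ be the least number of paths of a routing. Then $\psi_\ell\ge\ell\ln^2\ell$. For every $\ell\ge2$, there is an instance where this least number is $\ell$ and $\psi_\ell\le4\ell\lceil\log_5\ell\rceil^2$.*

With fewer packets than that, the last path has little effect on the average delay.

**Theorem 2.** *(a) Let $X\ge1$ and $\ell\ge5(X+1)^2e^{\sqrt{X+5}}$. If $\psi_\ell\le X\ell$, then*
$$\psi_{\ell-1}-\psi_\ell=O\big(X^9e^{\sqrt X}\big),$$
*with an absolute implied constant.*

*(b) For every $X\ge16$ and infinitely many $\ell$, there is an instance with $\psi_\ell\le X\ell$ and $\psi_{\ell-1}-\psi_\ell\ge5^{\sqrt X/2-2}$.*

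**Corollary 2.** *Fix $0<\epsilon<1$. Uniformly over the instances with $\psi_\ell\le(1-\epsilon)\ell\ln^2\ell$, the ratio $\psi_{\ell-1}/\psi_\ell$ tends to $1$ as $\ell\to\infty$.*

**Proof.** Put $X=\psi_\ell/\ell$. If $X\le1$, Theorem 1(b) gives $\psi_\ell/\psi_{\ell-1}\ge1-1/\ln^2(\ell/2)$. Otherwise $e^{\sqrt X}\le\ell^{\sqrt{1-\epsilon}}$, so Theorem 2(a) applies for large $\ell$. It gives $\psi_{\ell-1}-\psi_\ell=o(\ell)$, while $\psi_\ell>\ell$. ∎

Thus, in the average delay model, the last path is negligible below $(1-\epsilon)\ln^2\ell$ packets per path, and it may be indispensable at $1.55\ln^2\ell$.

## 3. A THINNING STRATEGY TO REMOVE PATHS

All the upper bounds are obtained by redistributing the flow of a given routing among its own paths.

### 3.1. The Queue Matrix

The *queue matrix* $W$ of a routing $x$ has entries $W_{ah}=x_h/r_a$ if $a\in p_h$, and $0$ otherwise. Its row sum $Q_a=x(a)/r_a$ is the number of packets at arc $a$. Its column sum $g_h>0$ is the number of packets on path $h$. The sum of all its entries is $\psi(x)$.

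Suppose that each flow $x_h$ is multiplied by $y_h\ge0$, and put $\delta=W(y-\mathbf 1)$. The spare capacity of arc $a$ then becomes $(1-\delta_a)r_a$.

More generally, let $W$ be any nonnegative matrix with $\ell$ columns and positive column sums $g_h$, and let $x\in\mathbb R^\ell$ be positive. We write $Q_a$ for the row sums of the matrix at hand and $\psi$ for the sum of its entries. A *thinning of cost $\eta\ge0$* is a vector $y\ge0$ such that

$$x\cdot y\ge x\cdot\mathbf 1,\qquad g\cdot y=g\cdot\mathbf 1,\qquad W(y-\mathbf 1)\le\eta\mathbf 1.$$

A thinning of a subset of the columns is extended by $y_h=1$ on the other columns. After a thinning $y$, column $h$ and $x_h$ may be multiplied by $y_h$ and the nonzero columns thinned again. The product of the two vectors is then a thinning, and the costs add up.

**Lemma 1.** *If the queue matrix of a routing $x$ has a thinning of cost $\gamma\psi(x)$ with at most $k$ nonzero entries, then*
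$$\frac1{\psi_k}\ge\frac1{\psi(x)}-\gamma,\qquad \frac\lambda{\theta_k}\ge\frac\lambda{\theta(x)}-\gamma d.$$

**Proof.** Let $\eta=\gamma\psi(x)$. If $\eta\ge1$, both right-hand sides are nonpositive, the second one by (1). Otherwise, scale down the flows $x_hy_h$ so that their sum is $d$. This gives a routing $z$ on at most $k$ paths, with spare capacities at least $(1-\eta)r_a$. Therefore

$$\theta(z)\le\frac{\theta(x)}{1-\eta},\qquad \psi(z)\le\frac{g\cdot y}{1-\eta}=\frac{\psi(x)}{1-\eta}.$$

Take reciprocals and use (1). ∎

### 3.2. Rounding to k Paths

**Proposition 1.** *For every $k\ge1$, there is a thinning of cost $\psi/k$ with at most $k$ nonzero entries.*

**Proof.** We follow [3, 8]. Use the variables $v_h=kg_hy_h/\psi$, starting from $y=\mathbf 1$, so that $\sum_hv_h=k$. The matrix $M_{ah}=W_{ah}/g_h$ has column sums $1$. It suffices to make $v$ integral and nonnegative, keeping its sum, without decreasing $x\cdot y$ and without increasing any row of $Mv$ by more than $1$.

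Let $F\ne\emptyset$ be the current set of nonintegral coordinates. Call row $a$ *held* if the inequality

$$\sum_{h\in F}M_{ah}(\lceil v_h\rceil-v_h)>1$$

has been true at every iteration so far, including the current one. The sum of the left-hand sides over all rows is $\sum_{h\in F}(\lceil v_h\rceil-v_h)$, which is an integer between $1$ and $|F|-1$. So at most $|F|-2$ rows are held.

Hence some nonzero direction supported on $F$ preserves $\sum_hv_h$ and all the held rows. Orient it so that $x\cdot y$ does not decrease, and follow it until another coordinate becomes integral. Repeat until $F$ is empty. A row does not change while it is held. Afterwards it increases by at most $1$, since no coordinate crosses an integer. ∎

With Lemma 1, this proves the upper bounds of Theorem 1(a).

### 3.3. Removing One Path

To do better, we use the fact that a decrease of load is harmless. The next lemma compensates the withdrawal of flow from one path by small changes on all paths, while preserving given linear forms. For $\kappa=0$ it is a form of Lewis's lemma [9]. The $h$-th unit vector is denoted by $\mathbf 1_h$.

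**Lemma 2.** *Let $K$ be a matrix of rank at most $\rho$ with $\ell$ columns, none of them zero, and let $\kappa\ge0$. There are positive numbers $w_h\ge\kappa$ with $\sum_hw_h\le\rho+\kappa\ell$, and vectors $f^h\in\mathbb R^\ell$, such that*
$$K(f^h-\mathbf 1_h/w_h)=0,\qquad\|f^h\|_\infty\le1,\qquad\kappa\|f^h\|_2^2\le1.$$

See Appendix A for the proof.

We apply the lemma to the $n$ longest queues, for every $n$, and add the resulting directions. A direction with small $n$ withdraws much flow but disturbs many arcs. One with large $n$ withdraws little, and disturbs only arcs with short queues.

From now on the rows are sorted so that $Q_1\ge Q_2\ge\cdots$, and zero rows are appended when needed.

**Proposition 2.** *Let $W\ge0$ have $\ell$ columns. Let $C$ have $q\ge1$ rows and $\ell$ columns, none of them zero. Let $\epsilon\ge0$ satisfy $\bar\ell:=\ell/(1+\epsilon)>q$, and put $\bar n=\lceil\bar\ell-q\rceil$. Let $\sigma_1\ge\dots\ge\sigma_{\bar n}>0$ satisfy $\sigma_a\ge Q_a$. Then there is a vector $\xi$ with*

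$$C\xi=0,\qquad W\xi\le\mathbf 1,\qquad\max_h(-\xi_h)\ge\frac{\bar\ell\,\ln^2(\bar\ell/q)}{\sigma_1+\dots+\sigma_{\bar n}}.\tag{2}$$

*Suppose in addition that $\epsilon>0$, that the column sums of $W$ are at most $\bar g\ge1$, and that $B\ge1$ satisfies $\ell/(\epsilon(n+q))\le B\sigma_{n+1}$ for $0\le n<\bar n$. Then the same vector satisfies*

$$\|W\xi\|_2\le2\bar gB\,\big(1+\ln(\sigma_1/\sigma_{\bar n})\big).\tag{3}$$

See Appendix B for the proof.

**Proposition 3.** *Let $W$ and $C$ be as in Proposition 2, with $q<\ell$. There is a vector $y\ge0$, with at least one zero entry, such that*
$$C(y-\mathbf 1)=0,\qquad W(y-\mathbf 1)\le\frac{\psi}{\ell\ln^2(\ell/q)}\,\mathbf 1.$$

**Proof.** If $W$ has fewer than $\ell-q$ nonzero rows, choose $\xi$ with $C\xi=0$, $W\xi=0$ and a negative entry. Otherwise, take $\xi$ from Proposition 2 with $\epsilon=0$ and $\sigma_a=Q_a$. In both cases set $y=\mathbf 1+\xi/\max_h(-\xi_h)$. ∎

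When the rows of $C$ are $x$ and $g$, the vector $y$ is a thinning. Lemma 1 then gives the upper bound of Theorem 1(b). Such a vector can be found by solving $\ell$ linear programs, one for each choice of the zero entry.

Now let $C$ have the single row $x$. If $\psi(x)<\ell\ln^2\ell$, the flows $x_hy_h$ leave every spare capacity positive, so they form a routing on at most $\ell-1$ paths. This proves the first part of Corollary 1, which is trivial for $\ell=1$. With one row of $C$ per commodity, the same argument gives $\psi\ge\ell\ln^2(\ell/q)$ for a routing of $q$ commodities whose total number $\ell$ of paths is minimum.

### 3.4. Removing Several Paths

Repeating Proposition 3 multiplies the cost by the number of removed paths, which is too much for Theorem 1(c). Instead, we first reduce many flows simultaneously.

**Lemma 3.** *Let $\tau\ge1$ and $\nu\ge2$ be integers. Suppose that $W$ has at least $2^{\tau+7}\nu$ columns, whose sums are at most $\bar g$. Then there is a thinning $y>0$ of cost $66\bar g/\tau^2$ with $y_h\le1/8$ for at least $\nu$ indices $h$.*

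See Appendix C for the proof.

**Proposition 4.** *For $1\le k<\ell$ and $L=\log_2\frac{2\ell}{\ell-k}$, there is a thinning of cost $4\cdot10^4\,\psi/(kL^2)$ with at most $k$ nonzero entries.*

**Proof.** Let $j=\ell-k$. If $\ell<4j$, then $L<3$ and Proposition 1 suffices. Otherwise, define

$$\ell_0=2j,\qquad \ell_i=2^{2^i+7}\ell_{i-1},$$

and let $R\ge0$ be the largest index with $\ell_R\le\ell/2$. Put $\bar g_i=8^{i-R}\cdot2\psi/\ell$.

At least $\ell/2$ columns have sum at most $\bar g_R$. Select $\ell_R$ of them. For $i=R,\dots,1$, apply Lemma 3 to the $\ell_i$ selected columns, with $\tau=2^i$ and $\nu=\ell_{i-1}$. After rescaling, we can select $\ell_{i-1}$ columns of sum at most $\bar g_{i-1}$. This step costs $66\bar g_i/4^i=66\cdot2^i\bar g_0$.

We are left with $2j$ selected columns of sum at most $\bar g_0$. Proposition 1 sets at least $j$ of them to zero, at cost $2\bar g_0$. The total cost is at most

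$$132\cdot2^R\bar g_0=\frac{264\,\psi}{4^R\ell}.$$

Since $\ell<2\ell_{R+1}$, we have $L<2^{R+2}+7R+8\le12\cdot2^R$. The cost is thus at most $264\cdot144\,\psi/(\ell L^2)\le4\cdot10^4\,\psi/(kL^2)$. ∎

With Lemma 1, this proves the upper bound of Theorem 1(c).

### 3.5. Second-Order Effect on the Average Delay

Let $z$ be another routing, and put $\delta_a=(z(a)-x(a))/r_a<1$. The number of packets at arc $a$ becomes $(Q_a+\delta_a)/(1-\delta_a)$. Hence

$$\psi(z)-\psi(x)=\sum_a(1+Q_a)\delta_a+\sum_a(1+Q_a)\frac{\delta_a^2}{1-\delta_a}.\tag{4}$$

The first sum is cancelled by one more row in $C$. To control the second one, we also put in $C$ the arcs with long queues, and apply (3) to the others. This yields Theorem 2(a); see Appendix D for the proof.

## 4. WORST-CASE INSTANCES

Two families of instances give all the lower bounds.

The first one consists of $\ell$ parallel arcs of capacity $u>d/k$. For $k\le i\le\ell$, equal splitting on $i$ arcs is optimal for both objectives, by convexity. So

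$$\frac{\lambda}{d\,\theta_i}=\frac1{\psi_i}=\frac ud-\frac1i.$$

This gives $\Gamma(k,\ell)\ge1/k-1/\ell$, and also $\Gamma(k,\infty)\ge1/k$ by letting $\ell$ grow. Theorem 1(a) is proved. The lower bound of Theorem 1(c) follows when $k<\ell/2$, since $L\ge1$.

The second family consists of forests. Let $D\ge1$ and $j\le\ell\le j5^D$. Take $j$ disjoint out-trees of depth at most $D$ and out-degree at most $5$, with $\ell$ leaves in total. Join $s$ to each root, and merge all the leaves into $t$. There is exactly one $(s,t)$-path per leaf. Let $n_a$ be the number of these paths that contain $a$. For a parameter $Y>0$, set

$$u_a=n_aY+1,\qquad d=\ell Y,\qquad\lambda=1.$$

The *uniform routing* sends $Y$ on each path and has $r_a=1$ on every arc. Therefore

$$\theta_\ell\le D+1,\qquad\psi_\ell\le(D+1)\ell Y.\tag{5}$$

**Property 1.** *If $Y=4D+1$, there is no routing on $\ell-j$ paths.*

**Proof.** Such a routing would leave a set $J$ of $j$ paths unused. Let $S$ be the set of arcs that lie on no path of $J$ but whose tail lies on one. Each path outside $J$ contains exactly one arc of $S$, so $S$ carries the whole demand and $\sum_{a\in S}n_a=\ell-j$.

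At most $j-1$ arcs of $S$ leave $s$. At most $4D$ others leave each path of $J$. The capacity of $S$ is then at most $(\ell-j)Y+j-1+4Dj<d$, a contradiction. ∎

For $k\ge\ell/2$, take $j=\ell-k$ and $D=\lceil\log_5(\ell/j)\rceil$, so that $1\le D\le L$. By (5) and Property 1,

$$\Gamma(k,\ell)\ge\frac1{\ell(D+1)(4D+1)}\ge\frac1{20kL^2}.$$

This completes the proof of Theorem 1(c).

For $j=1$, identify $s$ with the root, and take $D=\lceil\log_5\ell\rceil$ and $Y=4D$. The same cut has capacity at most $(\ell-1)Y+4D=d$. As the loads must stay below the capacities, there is still no routing on $\ell-1$ paths. Now $\theta_\ell\le D$ and $\psi_\ell\le4D^2\ell$. This completes the proofs of Theorem 1(b) and Corollary 1.

**Proof of Theorem 2(b).** Let $D=\lfloor\sqrt X/2\rfloor-1\ge1$ and $Y=4D+1$. Take any number $j$ of complete $5$-ary trees of depth $D$, so that $\ell=j5^D$. By (5), the uniform routing $x$ has $\psi(x)\le4(D+1)^2\ell\le X\ell$.

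The value $\sum_{a\in p}(1+Q_a)/r_a$ is the same for all paths $p$. So the first sum in (4) vanishes for every routing $z$. The second sum is nonnegative, hence $\psi_\ell=\psi(x)$.

Suppose that $z$ leaves a path $p$ unused, and let $a$ be the first arc of $p$. All the flow on $a$ must leave $p$ through one of $4D$ arcs of the same tree. Their total capacity is

$$(5^D-1)Y+4D=x(a)-1.$$

Thus $\delta_a\le-1$, and $\delta_a^2/(1-\delta_a)\ge1/2$. Since $Q_a=5^DY$, identity (4) gives $\psi(z)-\psi_\ell\ge5^D\ge5^{\sqrt X/2-2}$. ∎

## 5. CONCLUSION

We have determined, up to a constant factor, the worst-case benefit of any increase in the number of paths for the two single-commodity models of [11]. Removing the limit $k$ altogether is worth exactly $d/k$ of equivalent spare capacity in the worst case. A single extra path can bring a fraction of order $1/\ln^2k$ of that amount, and never more.

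Two questions are left open. The best asymptotic constant in Corollary 1 is only known to lie between $1$ and $4/\ln^25$. Also, Theorem 2 and Corollary 2 are proved for the average delay only. For the end-to-end delay, Theorem 1(b) gives $\theta_{\ell-1}/\theta_\ell\to1$ under the stronger assumption $d\theta_\ell/\lambda=o(\ell\ln^2\ell)$. We do not know whether a small constant times $\ell\ln^2\ell$ is enough.

## APPENDIX A. PROOF OF LEMMA 2

Let $V_0$ be a matrix whose rows form a basis of the row space of $K$, and let $\rho'\le\rho$ be its number of rows. For an invertible matrix $E$, let $v_1,\dots,v_\ell$ be the columns of $EV_0$. They are all nonzero. Put

$$w_i=\sqrt{\|v_i\|_2^2+\kappa^2},\qquad \Phi(E)=\sum_iw_i-\ln|\det E|.$$

The first term is at least a positive multiple of $\|E\|$, and $|\det E|\le\|E\|^{\rho'}$. So the sublevel sets of $\Phi$ are compact, and $\Phi$ has a minimizer.

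At this minimizer, replace $E$ by $(I+Z)E$ and differentiate at $Z=0$. This gives

$$\sum_i\frac{v_iv_i^T}{w_i}=I.\tag{6}$$

Taking traces, we get $\rho'=\sum_i(w_i-\kappa^2/w_i)\ge\sum_iw_i-\kappa\ell$.

Define $f^h_i=(v_i\cdot v_h)/(w_iw_h)$, so that $|f^h_i|\le1$. By (6), $\sum_if^h_iv_i=v_h/w_h$. This means that $f^h-\mathbf 1_h/w_h$ is in the kernel of $EV_0$, which is the kernel of $K$. Using (6) again,

$$\kappa\|f^h\|_2^2\le\sum_iw_i(f^h_i)^2=\frac{\|v_h\|_2^2}{w_h^2}\le1.\qquad∎$$

## APPENDIX B. PROOF OF PROPOSITION 2

For $0\le n<\bar n$, apply Lemma 2 to the matrix made of $C$ and the first $n$ rows of $W$, with $\rho=n+q$ and $\kappa_n=\epsilon(n+q)/\ell$. Let $w^n_h$ and $f^{n,h}$ be the resulting weights and vectors. Put

$$\xi^{n,h}=f^{n,h}-\frac{\mathbf 1_h}{w^n_h},\qquad b_n=\frac1{\sigma_{n+1}}-\frac1{\sigma_n}\ge0,\qquad\xi^h=\sum_{n=0}^{\bar n-1}b_n\xi^{n,h},$$

with the convention $1/\sigma_0=0$. Clearly $C\xi^h=0$.

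We have $(W\xi^{n,h})_a=0$ for $a\le n$. For $a>n$, we have $(W\xi^{n,h})_a\le Q_a$, because $W\ge0$ and $\|f^{n,h}\|_\infty\le1$. Hence

$$(W\xi^h)_a\le Q_a\sum_{n<\min(a,\bar n)}b_n=\frac{Q_a}{\sigma_{\min(a,\bar n)}}\le1.$$

Next, $-\xi^{n,h}_h\ge1/w^n_h-1$ and $\sum_hw^n_h\le(1+\epsilon)(n+q)$. By convexity, the mean of $1/w^n_h$ over $h$ is at least $\bar\ell/(n+q)$. Put $m_n=\min(n+q,\bar\ell)$, so that $m_n=n+q$ for $n<\bar n$ and $m_{\bar n}=\bar\ell$. Summation by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\frac1\ell\sum_h(-\xi^h_h)&\ge\bar\ell\sum_{n=0}^{\bar n-1}b_n\Big(\frac1{m_n}-\frac1{m_{\bar n}}\Big)=\bar\ell\sum_{a=1}^{\bar n}\frac1{\sigma_a}\Big(\frac1{m_{a-1}}-\frac1{m_a}\Big)\\&\ge\frac{\bar\ell}{\sum_a\sigma_a}\Bigg(\sum_{a=1}^{\bar n}\sqrt{\frac1{m_{a-1}}-\frac1{m_a}}\Bigg)^2.\end{aligned}$$

For $0<m\le m'\le m+1$, we have

$$\sqrt{\frac1m-\frac1{m'}}\ge\frac{m'-m}{\sqrt{mm'}}\ge\ln\frac{m'}m.$$

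So the sum of square roots is at least $\ln(\bar\ell/q)$, and some $\xi^h$ satisfies (2).

We finally show that every $\xi^h$ satisfies (3) under the additional assumptions. Let $W_{>n}$ consist of the rows $a>n$. Its row sums are at most $\sigma_{n+1}$ and its column sums are at most $\bar g$. By the Cauchy–Schwarz inequality, $\|W_{>n}f\|_2^2\le\sigma_{n+1}\bar g\|f\|_2^2$ for all $f$. Moreover, both $\|f^{n,h}\|_2^2$ and $1/w^n_h$ are at most $1/\kappa_n\le B\sigma_{n+1}$. Therefore

$$\|W\xi^{n,h}\|_2=\|W_{>n}\xi^{n,h}\|_2\le\big(\sqrt{\bar gB}+\bar gB\big)\sigma_{n+1}\le2\bar gB\sigma_{n+1}.$$

Now $b_0\sigma_1=1$, and for $n\ge1$ we have $b_n\sigma_{n+1}=1-\sigma_{n+1}/\sigma_n\le\ln(\sigma_n/\sigma_{n+1})$. Summing over $n$ gives (3). ∎

## APPENDIX C. PROOF OF LEMMA 3

Let $\ell$ be the number of columns. By scaling, we may assume that $\bar g=1$, so that $\sum_aQ_a\le\ell$. For $1\le i\le\tau$, put

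$$n_i=2^{\tau-i}\nu,\qquad\alpha_i=\frac{16n_i}\ell\le\frac1{16},\qquad\sigma_i=1+Q_{n_i}.$$

Here the sequence $\sigma_i$ is nondecreasing. The intervals $(n_i/2,n_i]$ are disjoint, and the $i$-th one contains at least $n_i/2$ integers. Hence $\sum_in_iQ_{n_i}\le2\ell$, and $\sum_i\alpha_i\sigma_i\le33$.

With $1/\sigma_{\tau+1}=0$, define

$$\beta_i=\frac\eta{\alpha_i}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)\ge0,$$

where $\eta$ is chosen so that $\sum_i\beta_i=1$. Since $\alpha_{i-1}=2\alpha_i$, summation by parts and the Cauchy–Schwarz inequality give

$$\frac1\eta\ge\frac12\sum_i\frac1{\alpha_i\sigma_i}\ge\frac{\tau^2}{66}.$$

Let $P_i$ be the polytope of the vectors $v\in[0,1]^\ell$ such that $v-\alpha_i\mathbf 1$ is orthogonal to $\mathbf 1$, to $x$, to $g$, and to the rows $a<n_i$ of $W$. It contains $\alpha_i\mathbf 1$. Every $v\in P_i$ has $\|v\|_1=16n_i$, and $v/2\in P_{i+1}$ if $i<\tau$.

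The polytope $P_i$ has $n_i+2\le2n_i$ equations. So a vertex $v$ has at most $2n_i$ fractional entries, and

$$v\cdot(\mathbf 1-v)\le\frac{n_i}2=\frac{\|v\|_1}{32}.\tag{7}$$

Start from $\omega^0=0$. For $i=1,\dots,\tau$, choose a vertex $v^i$ of $P_i$ that minimizes $v\cdot\omega^{i-1}$, and set

$$\omega^i=\omega^{i-1}+\beta_i(\mathbf 1-v^i).$$

For $i\ge2$, the vector $v^{i-1}/2$ is feasible in this minimization. With (7), induction gives

$$\frac{v^i\cdot\omega^i}{\|v^i\|_1}\le\frac{\beta_1+\dots+\beta_i}{32}.$$

By Markov's inequality, the indices with $\omega^\tau_h\le1/16$ carry at least half of $\|v^\tau\|_1=16\nu$. As $v^\tau\le\mathbf 1$, there are at least $8\nu$ of them.

Now set

$$y=\mathbf 1+\sum_i\beta_i(\alpha_i\mathbf 1-v^i)=\omega^\tau+\Big(\sum_i\beta_i\alpha_i\Big)\mathbf 1.$$

This vector is positive, and $y_h\le1/8$ on the indices just found. The difference $y-\mathbf 1$ is orthogonal to $x$ and to $g$.

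It remains to bound the cost. A row $a<n_\tau$ is unchanged. For any other row $a$, let $i_0$ be the least index with $n_{i_0}\le a$. The terms $i<i_0$ do not affect that row, and $Wv^i\ge0$. Thus

$$(W(y-\mathbf 1))_a\le Q_a\sum_{i\ge i_0}\beta_i\alpha_i=\frac{\eta\,Q_a}{\sigma_{i_0}}\le\eta\le\frac{66}{\tau^2}.\qquad∎$$

## APPENDIX D. PROOF OF THEOREM 2(a)

The infimum $\psi_\ell$ is attained, because there are finitely many paths and $\psi$ tends to infinity as a load approaches a capacity. Let $x$ be an optimal routing, written with $\ell$ positive flows, and let $W$ be its queue matrix. Put

$$\bar g=X+1,\qquad T=5\bar g^2e^{\sqrt{X+5}},\qquad\Lambda=1+\ln T.$$

We only modify the paths with $g_h\le\bar g$. Their number $\ell'$ is at least $\ell-X\ell/\bar g=\ell/\bar g$. All matrices below are restricted to these $\ell'$ columns, but $Q_a$ keeps its original value.

Call an arc *frozen* if $Q_a>T$. There are at most $X\ell/T$ frozen arcs. Let $C$ consist of the row $x$, the row $\sum_a(1+Q_a)W_a$, and the rows $W_a$ of the frozen arcs. Append zero rows so that $C$ has $q=\lfloor X\ell/T\rfloor+2$ rows. Since $\ell\ge T$ and $X\ge1$, we have $X\ell/T\le q\le3X\ell/T$, and so

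$$\frac T{3\bar g^2}\le\frac{\ell'}q\le T.$$

Let $W'$ consist of the rows of the other arcs. Its sorted row sums $Q'_a$ are at most $T$, and their sum is at most $\bar g\ell'$. We apply Proposition 2 to $W'$ and $C$ with

$$\epsilon=\frac1{\bar g},\qquad\sigma_a=Q'_a+\frac{\ell'}{\Lambda(a+q-1)},\qquad B=\bar g\Lambda.$$

The condition on $B$ holds by the choice of $\sigma_a$. We have $\bar\ell=\ell'\bar g/(\bar g+1)\ge2\ell'/3$, hence $\bar\ell/q\ge e^{\sqrt{X+5}}>1$. Since $\bar n+q-1<\ell'$, we also have

$$\sum_{a=1}^{\bar n}\frac1{a+q-1}\le1+\ln\frac{\ell'}q\le\Lambda.$$

It follows that $\sum_a\sigma_a\le(\bar g+1)\ell'$. Furthermore, $\sigma_1\le2T$ and $\sigma_{\bar n}\ge1/\Lambda$. By (2) and (3), the resulting vector $\xi$ satisfies

$$\mu:=\max_h(-\xi_h)\ge\frac{\bar g(X+5)}{(\bar g+1)^2}\ge\frac{X+5}{X+4},$$

$$\|W'\xi\|_2\le2\bar g^2\Lambda\big(1+\ln(2T\Lambda)\big)\le4\bar g^2\Lambda^2.$$

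Extend $\xi$ by zero on the other paths, and put $z_h=x_h(1+\xi_h/\mu)$. These flows are nonnegative, their sum is $d$, and one of them is zero. The vector $\delta=W\xi/\mu$ vanishes on the frozen arcs, and satisfies

$$\delta_a\le\frac{X+4}{X+5},\qquad\|\delta\|_2\le4\bar g^2\Lambda^2.$$

So $z$ is a routing on at most $\ell-1$ paths. The first sum in (4) vanishes because $C\xi=0$. Therefore

$$\psi_{\ell-1}-\psi_\ell\le(1+T)(X+5)\cdot16\bar g^4\Lambda^4=O\big(X^9e^{\sqrt X}\big),$$

since $T=O(X^2e^{\sqrt X})$ and $\Lambda=O(\sqrt X)$. ∎
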